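\documentclass[12pt,a4paper]{amsart}
\usepackage[margin=2.5cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\usepackage[breaklinks]{hyperref}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\He}{He}
\newcommand{\one}{\mathds{1}}
\newcommand{\C}{\mathds{C}}
\newcommand{\Z}{\mathds{Z}}
\newcommand{\Ex}{\mathds{E}}
\newcommand{\Al}{\mathds{A}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\av}[1]{\langle#1\rangle}
\newcommand{\code}[1]{(\!(#1)\!)}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{question*}{Question}
\newtheorem{thmA}{Result}
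\renewcommand{\thethmA}{\Alph{thmA}}

\begin{document}

\title[An unbounded gap to the linear programming bound]
{An unbounded gap to the linear programming bound for quantum codes of large even distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper shows that linear programming can overestimate the size of quantum codes by an arbitrarily large factor.
Let $V_t$ be the number of Pauli errors of weight $t$ on $n$ qudits of fixed dimension $q\geq 2$.
As $t\to\infty$, every $\code{n,K,2t+2}_q$ code with $n\geq t^4$ satisfies $K=o(q^n/V_t)$.
This includes impure and non-stabilizer codes.
In contrast, for fixed $t$ and even $n\to\infty$, the linear program with shadow inequalities is feasible at $K=(q^{-2}-o(1))\,q^n/V_t$.
In the same range of $n$ and $t$ as the upper bound, we improve the sphere-packing bound by an unbounded factor for classical codes over every non-binary alphabet.
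For pure codes, any fixed factor is certified by a semidefinite relaxation whose degree does not depend on $n$ or $t$.
The proof analytically continues a moment matrix in the number of errors.
It gives no explicit rate and does not apply to odd distances.
\end{abstract}

\maketitle

\section{Introduction}

A quantum code protects a $K$-dimensional system by spreading it over $n$ qudits of dimension $q$.
If the code corrects $t$ errors and different errors send it to orthogonal subspaces, then all these subspaces have to fit into $(\C^q)^{\otimes n}$.
This is the quantum Hamming bound. It implies
\begin{equation}\label{eq:density}
 \frac{K V_t}{q^n}\leq 1\,,\qquad\text{where}\quad V_t=\binom nt (q^2-1)^t\,.
\end{equation}
We call the left-hand side the packing density of the code.
A pure code of distance $2t+2$ gives rise to a $\code{n-1,qK,2t+1}_q$ code~\cite{RainsEnum}.
For fixed $t$, its packing density is therefore at most $q^{-2}+o(1)$.

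The standard tool for sharpening such estimates, and for extending them to impure codes, is the linear program (LP) on quantum weight enumerators by Shor, Laflamme, and Rains~\cite{SL,RainsEnum,RainsShadow}.
It sees only quantities that are quadratic in the code projector.
Angl\`es Munn\'e, Nemec, and Huber went past this restriction with a complete hierarchy of semidefinite programs (SDP) for qubit codes~\cite{ANH}.
They excluded three sets of parameters that the LP allows, and eighteen further bounds with $n\leq 19$ were improved in Ref.~\cite{AH}.
These gains are small, which leaves open whether the LP is always correct up to a constant factor.

Our main result is that it is not.
The packing density of long codes of distance $2t+2$ tends to zero as $t$ grows [Result~\ref{res:A}, Section~\ref{sec:codes}],
while the LP allows density close to $q^{-2}$ for every $t$ [Result~\ref{res:B}, Section~\ref{sec:LP}].
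For pure codes, each fixed improvement is already found by a moment relaxation of bounded degree [Result~\ref{res:C}, Section~\ref{sec:codes}].
To our knowledge, no unbounded improvement of the LP bound was known for general quantum codes,
nor of the sphere-packing bound for nonlinear classical codes in this range.

The reason behind the bound is that single-qudit errors form triangles.
On a qubit, the errors $X$ and $Y$ differ by the single error $Z$.
Thus the space reached from a code by $t$ errors cannot be exactly orthogonal to its image under one more error.
However, these triangles use only the $t$ positions that are already corrupted, a vanishing fraction of all positions.
We show that for large $t$ they force overlaps along a positive fraction of all positions, which a code of distance $2t+2$ cannot have.

\section{Contributions}

We are concerned with the following problem.

\begin{question*}
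Does the linear programming bound determine the maximum size of a quantum code up to a constant factor?
\end{question*}

Our results are as follows.

\begin{thmA}\label{res:A}
For every $q\geq2$ and $\varepsilon>0$ there is a $t_0$ such that, for $t\geq t_0$ and $n\geq t^4$, every $\code{n,K,2t+2}_q$ code satisfies
\[
 K\leq \varepsilon\,\frac{q^n}{\binom nt(q^2-1)^t}\,.
\]
Likewise, for every $Q\geq3$ and $\varepsilon>0$ there is a $t_0$ such that, for $t\geq t_0$ and $n\geq t^4$, every classical $Q$-ary code of length $n$ and distance $2t+2$ has at most $\varepsilon\, Q^n/\big[\binom nt(Q-1)^t\big]$ words.
\end{thmA}

Result~\ref{res:A} is shown in Section~\ref{sec:codes}. It follows from Theorem~\ref{thm:main}, a statement about arbitrary states that have suffered many random errors.

\begin{thmA}\label{res:B}
Fix $q\geq 2$, $t\geq1$, and $0<c<q^{-2}$.
For all sufficiently large even $n$, the LP with shadow inequalities is feasible for distance $2t+2$ and $K=\lfloor c\,q^n/V_t\rfloor$, even with the constraints for pure codes.
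Consequently, for every $q$, the ratio between the LP bound and the maximum size of a code is unbounded.
\end{thmA}

The first claim is Proposition~\ref{prop:LP}, and the second then follows from Result~\ref{res:A}.

\begin{thmA}\label{res:C}
For pure codes, the bound of Result~\ref{res:A} is certified by a semidefinite moment relaxation whose degree depends only on $q$ and $\varepsilon$.
\end{thmA}

Result~\ref{res:C} is shown in Corollary~\ref{cor:sdp}, with a possibly larger $t_0$.
We also answer a question from Ref.~\cite{ANH} by showing that its main SDP implies the shadow inequalities [Proposition~\ref{prop:shadow}].

\subsection{Proof sketch}
Let $T$ be the channel that applies one random single-qudit error, and suppose that the packing density stays above $\varepsilon$ while $t\to\infty$.

\begin{itemize}
\item[A.] After $t$ errors, the code state is close to a state $G$ that is bounded by a constant multiple of the maximally mixed state.
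Distance $2t+2$ makes $G$ almost orthogonal to $TG$.
For impure codes both facts follow from hypercontractivity.

\item[B.] We consider moment matrices indexed by lists of $t+j$ errors, and call $j$ the layer.
The operators that add and remove an error commute up to $O(1/t)$.
In the limit, this lets us interpolate between the layers by bounded analytic functions.

\item[C.] Let $X$ project onto the kernel of $TG$.
We correlate $X$ with the part of $G$ orthogonal to $\ker T$, along two error lists that differ only in the type of one error.
On the layers $j\geq1$ the position of this error looks random, and the correlation vanishes.

\item[D.] By analytic continuation the correlation vanishes on the layer $j=0$ too.
A direct computation shows that there it is at least one.
\end{itemize}

\section{Key concepts}

\subsection{Quantum and classical codes}
Let $\Al=\Z_q^2$ and $Q=|\Al|=q^2$.
For $a\in\Al^n$, let $E_a$ be the corresponding tensor product of generalized Pauli matrices, and let $\wt(a)$ count the non-zero coordinates of $a$.
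Up to a phase, $E_aE_b$ equals $E_{a+b}$.
Hence $\alpha_a(X)=E_aXE_a^\dag$ defines an action of $\Al^n$.
We write $\tau$ for the normalized trace, $\|X\|_p=\tau(|X|^p)^{1/p}$, and $V_j=\binom nj(Q-1)^j$.

A projector $\Pi$ of rank $K$ is an $\code{n,K,\delta}_q$ code if it satisfies the Knill-Laflamme conditions~\cite{KL},
\begin{equation}\label{eq:KL}
 \Pi E_a\Pi=z_a\Pi\quad\text{for}\quad \wt(a)<\delta\,.
\end{equation}
Here $z_a=\tr(\Pi E_a)/K$, which we define for all $a$.
The code is pure if $z_a=0$ for $0<\wt(a)<\delta$. Set
\begin{equation}
 M=\frac1{\tau(\Pi)}\,,\qquad P=M\,\Pi\,,\qquad P_j=\frac1{V_j}\sum_{\wt(e)=j}\alpha_e(P)\,.
\end{equation}
Then $\tau(P)=\tau(P_j)=1$, and the packing density is $V_t/M$.

Classical $Q$-ary codes fit the same notation.
Take $\Al=\Z_Q$, let $E_a$ be the shift by $a$ on $(\C^Q)^{\otimes n}$, and let $\Pi$ be the diagonal projector onto the codewords.
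Distance $\delta$ then means $\Pi E_a\Pi=0$ for $0<\wt(a)<\delta$, as for a pure code.

\subsection{The single-error channel}
Let $\UU\subset\Al^n$ be the set of elements of weight one. Define
\begin{equation}\label{eq:T}
 T=\Ex_{u\in\UU}\,\alpha_u\,.
\end{equation}
This map is positive and unital, and it contracts every norm $\|\cdot\|_p$.
Because $\UU=-\UU$, it is self-adjoint for $\av{X,Y}=\tau(X^\dag Y)$.
Among $s$ random errors, two share a position with probability at most $s^2/(2n)$.
Conditioned on this not happening, their sum is uniform of weight $s$. Therefore
\begin{equation}\label{eq:walk}
 \|T^sP-P_s\|_1\leq s^2/n\,.
\end{equation}

\subsection{Linear programming bounds}
Define the Krawtchouk polynomials $K_j$ by
$\sum_jK_j(i)y^j=(1+(Q-1)y)^{n-i}(1-y)^i$.
The enumerator $A_i=\sum_{\wt(a)=i}|z_a|^2$ of an $\code{n,K,\delta}_q$ code solves the following program~\cite{SL,RainsEnum,RainsShadow,HESG}, where $M=q^n/K$:
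\begin{align}\label{eq:LP}
 \text{find}\quad & A_0,\dots,A_n\geq0\quad\text{with}\quad A_0=1\nonumber\\
 \text{subject to}\quad & B_j:=\frac1M\sum_iK_j(i)A_i\geq A_j\,,\quad\text{with equality for }0\leq j<\delta\,,\nonumber\\
 &\sum_iA_i\big((q-1)x+(q+1)y\big)^{n-i}(y-x)^i\ \text{ has non-negative coefficients.}
\end{align}
The last line contains the shadow inequalities. For pure codes one adds $A_j=0$ for $0<j<\delta$.

\subsection{Three facts from analysis}
\begin{itemize}
\item[(F1)] \emph{Hypercontractivity}~\cite[Chapter 10]{OD}.
Let $f=\sum_af_a\chi_a$ be a real function on $\Al^n$, expanded in characters.
If $p>2$ and $0\leq\theta\leq1/(pQ)$, then $\|\sum_a\theta^{\wt(a)/2}f_a\chi_a\|_p\leq\|f\|_2$ for the uniform measure.
\item[(F2)] \emph{Three lines}~\cite[Chapter 12]{Rudin}.
Let a function be bounded and continuous on a closed vertical strip and analytic inside. Then its modulus is at most its supremum on the two boundary lines.
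Taking inner products extends this to functions with values in a Hilbert space.
\item[(F3)] \emph{Blaschke condition}~\cite[Chapter 15]{Rudin}.
The zeros $z_k$ of a non-zero bounded analytic function on $\operatorname{Re}z>0$ satisfy $\sum_k\operatorname{Re}z_k/(1+|z_k|^2)<\infty$.
In particular, such a function cannot vanish at all of $2,4,6,\dots$
\end{itemize}

\section{From codes to bounded states}\label{sec:bounded}

We first show that a large code is close to being pure.

\begin{lemma}\label{lem:hyper}
Let $\Pi$ be a non-zero projector on $(\C^q)^{\otimes n}$, let $p\geq4$ be an even integer, and let $0\leq\theta\leq1/(pQ)$. Then
$\sum_a\theta^{\wt(a)}|z_a|^2\leq M^{2/p}$.
\end{lemma}

\begin{proof}
Call the sum $s$. We have $P=\sum_a\bar z_aE_a$.
The operator $H=\sum_a\theta^{\wt(a)}\bar z_aE_a$ is Hermitian, and $s=\tau(PH)$.
Expanding the power gives
\[
 \tau(H^p)\leq\sum_{a_1+\dots+a_p=0}\ \prod_{l=1}^p\theta^{\wt(a_l)}|z_{a_l}|
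 =\Big\|\sum_a\theta^{\wt(a)}|z_a|\chi_a\Big\|_p^p\leq s^{p/2}\,.
\]
The function inside the norm is real because $|z_{-a}|=|z_a|$, and the last step is (F1).
H\"older's inequality now yields
$s\leq\|P\|_{p/(p-1)}\|H\|_p\leq M^{1/p}s^{1/2}$.
\end{proof}

\begin{proposition}\label{prop:G}
Fix $Q$ and $\varepsilon>0$.
Consider a sequence of quantum or classical codes of distance $2t+2$ and packing density at least $\varepsilon$, with $t\to\infty$ and $n\geq t^4$.
Then there are matrices $G$ with
\begin{equation}
 0\preceq G\preceq (2/\varepsilon)\one\,,\qquad \|T^tP-G\|_1\to0\,,\qquad \tau(G\cdot TG)\to0\,.
\end{equation}
\end{proposition}

\begin{proof}
Put $\kappa_0=M/V_t\leq1/\varepsilon$. It suffices to find $G$ with
\begin{equation}\label{eq:suff}
 0\preceq G\preceq2\kappa_0\one\,,\qquad\|P_t-G\|_1\to0\,,\qquad\tau(GP_{t+1})\to0\,.
\end{equation}
Indeed, Eq.~\eqref{eq:walk} then gives $\|T^tP-G\|_1\to0$ and $\|TG-P_{t+1}\|_1\to0$.
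Since $G$ is bounded, $\tau(G\cdot TG)\to0$ follows.

For pure and for classical codes, take $G=P_t$.
This is $\kappa_0$ times a projector, and $GP_{t+1}=0$.

For a general quantum code, set
\[
 \theta=Q\sqrt{t/n}\,,\qquad\sigma=\sum_{a\neq0}\theta^{\wt(a)}|z_a|^2\,.
\]
Let $p$ be the largest even integer not exceeding $1/(Q\theta)$.
As $\log M=O(t\log n)$ and $t\leq n^{1/4}$, we have $(\log M)/p=O(n^{-1/8}\log n)$.
Lemma~\ref{lem:hyper} gives $\sigma\leq M^{2/p}-1\to0$.

Let $s\in\{t,t+1\}$, and fix $a$ of weight $j\geq1$.
We count the pairs $(e,f)$ with $\wt(e)=t$, $\wt(f)=s$, and $f-e=a$.
There are at most $Q^j$ choices on the support of $a$.
Outside of it $e$ and $f$ agree.
Their common weight $i$ there is determined by the previous choice, and $2i+j\leq t+s$, so that $i\leq s-j/2$.
For large $t$ we have $V_{k-1}/V_k\leq t/n$ for $1\leq k\leq t+1$.
The number of pairs is thus at most $\theta^jV_s$, and
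\begin{equation}\label{eq:offdiag}
 \sum_{\substack{\wt(e)=t,\ \wt(f)=s\\ e\neq f}}|z_{f-e}|^2\leq\sigma V_s\,.
\end{equation}
For $s=t+1$, Eqs.~\eqref{eq:KL} and~\eqref{eq:offdiag} give
\[
 \tau(P_tP_{t+1})=\frac{M}{V_tV_{t+1}}\sum_{e,f}|z_{f-e}|^2\leq\kappa_0\sigma\,.
\]

For $s=t$, define the $V_t\times V_t$ matrix $c$ by $\Pi E_e^\dag E_f\Pi=c_{ef}\Pi$.
By Eq.~\eqref{eq:offdiag}, its eigenvalues $\mu$ satisfy $\sum(\mu-1)^2\leq\sigma V_t$.
Let $W$ be the block row formed by the $E_e$ of weight $t$, each restricted to the code.
Then $P_t=\kappa_0WW^\dag$ and $W^\dag W=c\otimes\one_K$.
Obtain $G$ from $P_t$ by setting all eigenvalues above $2\kappa_0$ to zero. Then
\[
 \|P_t-G\|_1=\frac1{V_t}\sum_{\mu>2}\mu\leq\frac2{V_t}\sum(\mu-1)^2\leq2\sigma\,.
\]
Finally, $0\preceq G\preceq P_t$ implies $0\leq\tau(GP_{t+1})\leq\kappa_0\sigma$.
This proves Eq.~\eqref{eq:suff}.
\end{proof}

\section{Analytic continuation of moment matrices}\label{sec:main}

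We now show that the states of Proposition~\ref{prop:G} cannot exist. No property of codes is needed for this.

\begin{theorem}\label{thm:main}
Let $\Al$ be an abelian group of order $Q\geq3$, and let $\kappa>0$.
There are $t_0$ and $\eta>0$ with the following property.
Let $\Al^n$ act on a full matrix algebra by $*$-automorphisms $\alpha_a$, and define $T$ by Eq.~\eqref{eq:T}.
Suppose that $t\geq t_0$ and
\[
 P\succeq0\,,\qquad\tau(P)=1\,,\qquad0\preceq G\preceq\kappa\one\,,\qquad\|T^tP-G\|_1\leq\eta\,.
\]
Then $\tau(G\cdot TG)>\eta$.
\end{theorem}

The proof takes up the rest of this section.

\subsection{Moment vectors}
Let $\mathcal F_w$ be the space of symmetric matrix-valued functions on $\UU^w$, with the inner product $\av{f,g}=\Ex\,\tau(f^\dag g)$.
To a matrix $X$ associate the vector $I_wX\in\mathcal F_w$,
\[
 (I_wX)(u_1,\dots,u_w)=\alpha_{u_1+\dots+u_w}(X)\,P^{1/2}\,.
\]
The Gram matrix of these vectors is the moment matrix of the state after $w$ errors,
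\begin{equation}\label{eq:gram}
 \av{I_wX,I_wY}=\tau(T^wP\cdot X^\dag Y)\,.
\end{equation}

Let $D\colon\mathcal F_{w+1}\to\mathcal F_w$ average over the last variable.
Its adjoint averages over the $w+1$ ways of deleting one variable.
In $DD^*f$, the deleted variable is the last one with probability $1/(w+1)$. Thus
\begin{equation}\label{eq:D}
 DI_{w+1}=I_wT\,,\qquad DD^*=\frac1{w+1}+\frac w{w+1}D^*D\quad\text{on }\mathcal F_w\,.
\end{equation}

Given $u\in\UU$, let $\tilde u$ be uniform among the other $Q-2$ elements of $\UU$ at the same position.
This is where $Q\geq3$ is needed.
For uniform $u$, the pair $(u,\tilde u)$ is exchangeable and $\tilde u-u$ is uniform on $\UU$.
Define $L$ on $\mathcal F_w$ by
\[
 (Lf)(u_1,\dots,u_w)=\frac1w\sum_{l=1}^w\Ex_{\tilde u_l}\,f(u_1,\dots,\tilde u_l,\dots,u_w)\,.
\]
It is a self-adjoint contraction that fixes constant functions, and
\begin{equation}\label{eq:L}
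 DL=\frac w{w+1}LD+\frac1{w+1}D\quad\text{on }\mathcal F_{w+1}\,.
\end{equation}
By the symmetry of the variables,
\begin{equation}\label{eq:lateral}
 \av{I_wX,LI_wY}=\Ex_{u,\tilde u}\,\tau\big(T^{w-1}P\cdot\alpha_u(X^\dag)\,\alpha_{\tilde u}(Y)\big)\,.
\end{equation}

\subsection{Passing to the limit}\label{sec:limit}
Suppose that Theorem~\ref{thm:main} is false.
Then there is a sequence of instances with
\begin{equation}\label{eq:seq}
 t\to\infty\,,\qquad\|T^tP-G\|_1\to0\,,\qquad\tau(G\cdot TG)\to0\,.
\end{equation}
From now on, limits of the sequence are taken along a fixed free ultrafilter.

Let $\cA$ be the $*$-algebra of matrix sequences that are bounded in operator norm.
We also write $\tau$ for the limit of the traces.
Let $\HH$ be the Hilbert space obtained from $\cA$ with $\av{X,Y}=\tau(X^\dag Y)$, by dividing out null vectors and completing.
Then $T$ is a self-adjoint contraction on $\HH$, and multiplication by an element of $\cA$ is bounded on $\HH$.
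The elements $G_j=T^jG$ of $\cA$ satisfy
\begin{equation}\label{eq:Gj}
 0\preceq G_j\preceq\kappa\one\,,\qquad\tau(G)=1\,,\qquad\tau(GG_1)=0\,.
\end{equation}
For fixed $j\geq0$ we have $\|T^{t+j}P-G_j\|_1\to0$.
So $T^{t+j}P$ may be replaced by $G_j$ inside traces against uniformly bounded matrices.

For $j\geq0$, let $\KK_j$ be the Hilbert space ultraproduct of the $\mathcal F_{t+j}$.
It consists of the bounded sequences of vectors, with the limit inner product, modulo null vectors.
The maps $I_{t+j}$ induce maps $\iota_j\colon\cA\to\KK_j$. By Eq.~\eqref{eq:gram},
\begin{equation}\label{eq:iota}
 \av{\iota_jX,\iota_jY}=\av{X,YG_j}\,.
\end{equation}
Hence $\iota_j$ extends to $\HH$ with norm at most $\sqrt\kappa$, and Eq.~\eqref{eq:iota} holds there too.
Because $t\to\infty$, Eqs.~\eqref{eq:D} and~\eqref{eq:L} become
\begin{equation}\label{eq:limit}
 D\iota_{j+1}=\iota_jT\,,\qquad DL=LD\,,\qquad DD^*=D^*D\ \text{ on }\KK_j\text{ for }j\geq1\,.
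\end{equation}

On each $\KK_j$ put $R=DD^*$ and $\KK_j^+=(\ker R)^\perp=\overline{\ran D}$.
By Eq.~\eqref{eq:limit}, the polar decomposition of $D\colon\KK_{j+1}\to\KK_j$ reads
\[
 D=UR^{1/2}=R^{1/2}U\,,
\]
where $U$ maps $\KK_{j+1}^+$ unitarily onto $\KK_j^+$.
The self-adjoint operator $L$ commutes with $D$ and $D^*$, and therefore with $R$ and $U$.
Iterating the first relation in Eq.~\eqref{eq:limit} gives
\begin{equation}\label{eq:iterate}
 R^{j/2}U^j\iota_j=\iota_0T^j\,.
\end{equation}

Finally, define $\cS=(\ker T)^\perp=\overline{\ran T}\subseteq\HH$.

\begin{lemma}\label{lem:S}
We have $\iota_j\cS\subseteq\KK_j^+$ for $j\geq0$, and $\iota_j(\ker T)\subseteq\ker R$ for $j\geq1$.
Moreover, $\cS$ contains every polynomial in $G_1$.
\end{lemma}

\begin{proof}
The first inclusion follows from $\iota_jT=D\iota_{j+1}$.
If $TZ=0$ and $j\geq1$, then $D\iota_jZ=\iota_{j-1}TZ=0$.
Since $R=D^*D$ on $\KK_j$, this gives the second inclusion.

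Now let $X\in\cS$ and $Z\in\ker T$.
By the two inclusions and Eq.~\eqref{eq:iota}, $\av{Z,XG_1}=\av{\iota_1Z,\iota_1X}=0$.
Thus $XG_1\in\cS$. As $\one=T\one\in\cS$, the last claim follows by induction.
\end{proof}

\subsection{Continuation to the lowest layer}

\begin{lemma}\label{lem:cont}
Let $X,Y\in\cS$. If $\av{\iota_jX,L\iota_jY}=0$ for all even $j\geq2$, then $\av{\iota_0X,L\iota_0Y}=0$.
\end{lemma}

\begin{proof}
For $b>0$, let $\cS_b$ be the spectral subspace of $\HH$ on which $|T|\geq b$.
Take $X\in\cS_b$. By Eq.~\eqref{eq:iterate},
\[
 \iota_0X=R^{j/2}U^j\iota_j(T^{-j}X)\,.
\]
For $0<b'<b$, the component of $\iota_0X$ in the spectral subspace $R\leq b'^2$ thus has norm at most $\sqrt\kappa\,(b'/b)^j\|X\|$, for every $j$.
So it is zero, and $\iota_0$ maps $\cS_b$ into the spectral subspace $R\geq b^2$.
Consequently,
\[
 v_X(z)=R^{-z/2}\,\iota_0\big(|T|^zX\big)
\]
is an entire function with values in $\KK_0$, bounded on every vertical strip.
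For even $j\geq0$ and real $y$, Eq.~\eqref{eq:iterate} gives
\[
 v_X(j+iy)=R^{-iy/2}\,U^j\iota_j\big(|T|^{iy}X\big)\,.
\]
This has norm at most $\sqrt\kappa\|X\|$. By (F2),
\begin{equation}\label{eq:vbound}
 \|v_X(z)\|\leq\sqrt\kappa\,\|X\|\quad\text{for}\quad\operatorname{Re}z\geq0\,.
\end{equation}

The union of the $\cS_b$ is dense in $\cS$, the function $v_X$ is linear in $X$, and Eq.~\eqref{eq:vbound} does not depend on $b$.
Uniform limits therefore define $v_X$ for all $X\in\cS$.
It is bounded and continuous on $\operatorname{Re}z\geq0$ and analytic in the interior.
It satisfies $v_X(j)=U^j\iota_jX$ for even $j\geq0$.

The function $F(z)=\av{v_X(\bar z),Lv_Y(z)}$ is then also bounded, continuous, and analytic in the interior.
The map $U^j$ commutes with $L$ and is isometric on $\KK_j^+$.
By Lemma~\ref{lem:S}, it follows that $F(j)=\av{\iota_jX,L\iota_jY}$ for even $j\geq0$.
So $F$ vanishes at $2,4,6,\dots$, and by (F3) on the whole open half-plane.
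Continuity gives $F(0)=0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
Let $X_k=(\one-G_1/\kappa)^k$.
For $k\leq l$ we have $0\preceq X_k-X_l\preceq\one$, so that $\|X_k-X_l\|_2^2\leq\tau(X_k)-\tau(X_l)$.
Hence the $X_k$ converge in $\HH$ to a vector $X$, and $X\in\cS$ by Lemma~\ref{lem:S}.
Let $Y$ be the orthogonal projection of $G$ onto $\cS$.
We evaluate $\av{\iota_jX,L\iota_jY}$ on all layers.

\smallskip\noindent
\emph{The layers $j\geq1$.}
By Lemma~\ref{lem:S}, $\iota_jX\in\KK_j^+$ and $L\iota_j(G-Y)\in\ker R$. Thus
\[
 \av{\iota_jX,L\iota_jY}=\av{\iota_jX,L\iota_jG}=\lim_{k\to\infty}\av{\iota_jX_k,L\iota_jG}\,.
\]
Apply Eq.~\eqref{eq:lateral} with $w=t+j$.
Because $j\geq1$, we may replace $T^{w-1}P$ by $G_{j-1}$, for which $\|G_{j-1}\|_2\leq\kappa$.
The Cauchy-Schwarz inequality gives
\begin{align*}
 |\av{\iota_jX_k,L\iota_jG}|^2
 &\leq\kappa^2\lim\Ex_{u,\tilde u}\|\alpha_u(X_k)\,\alpha_{\tilde u}(G)\|_2^2\\
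 &=\kappa^2\,\tau\big(X_k^2\,T(G^2)\big)
 \leq\kappa^3\,\tau(X_k^2G_1)\leq\frac{\kappa^4}{2k}\,.
\end{align*}
Here we used that $\tilde u-u$ is uniform on $\UU$, that $G^2\preceq\kappa G$, and that $x(1-x/\kappa)^{2k}\leq\kappa/(2k)$ on $[0,\kappa]$.
Therefore $\av{\iota_jX,L\iota_jY}=0$.

\smallskip\noindent
\emph{The layer $j=0$.}
From $(\one-X_k)^2\preceq kG_1/\kappa$ and Eq.~\eqref{eq:Gj},
\[
 \|\iota_0(\one-X_k)\|^2=\tau\big(G(\one-X_k)^2\big)\leq\frac k\kappa\,\tau(GG_1)=0\,.
\]
So $\iota_0X=\iota_0\one$. This vector comes from constant functions and is fixed by $L$. It follows that
\[
 \av{\iota_0X,L\iota_0Y}=\av{\iota_0\one,\iota_0Y}=\av{G,Y}=\|Y\|^2\geq|\av{\one,Y}|^2=1\,,
\]
where $\av{\one,Y}=\tau(G)=1$ because $\one\in\cS$.

\smallskip
The two evaluations contradict Lemma~\ref{lem:cont}. Hence no sequence as in Eq.~\eqref{eq:seq} exists. \qed

\section{Non-existence of codes}\label{sec:codes}

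\subsection{Proof of Result~\ref{res:A}}
Suppose the claim fails for some $\varepsilon$.
Then there is a sequence of codes of distance $2t+2$ and packing density above $\varepsilon$, with $t\to\infty$ and $n\geq t^4$.
In both the quantum and the classical case, $Q\geq3$.
The matrices from Proposition~\ref{prop:G} then contradict Theorem~\ref{thm:main} with $\kappa=2/\varepsilon$. \qed

\subsection{Certificates of bounded degree}
Regard the real coordinates of a Hermitian matrix $\Pi$ as variables.
Equivalently, one can take the expectation values of the Pauli strings, as in Ref.~\cite{ANH}.
A pure $\code{n,K,\delta}_q$ code is a solution of
\begin{equation}\label{eq:relations}
 \Pi^2-\Pi=0\,,\qquad\tr\Pi-K=0\,,\qquad\Pi E_a\Pi=0\quad\text{for }0<\wt(a)<\delta\,.
\end{equation}
The \emph{moment relaxation of degree $m$} asks for a linear functional $\Lambda$ on the polynomials of degree at most $m$.
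It must satisfy $\Lambda(1)=1$ and $\Lambda(|p|^2)\geq0$, and vanish on the multiples of the entries in Eq.~\eqref{eq:relations}, all within this degree.
This is a semidefinite feasibility problem, and evaluation at a pure code solves it.

\begin{corollary}\label{cor:sdp}
For every $q\geq2$ and $\varepsilon>0$ there are $t_0$ and $m$ such that the moment relaxation of degree $m$ is infeasible whenever $\delta=2t+2$, $t\geq t_0$, $n\geq t^4$, and $K>\varepsilon q^n/V_t$.
\end{corollary}

\begin{proof}
Otherwise there is a sequence of feasible $\Lambda$ with $t\to\infty$ and $m\to\infty$.
We repeat Section~\ref{sec:main} for sequences of matrix polynomials of uniformly bounded degree, with $\Lambda\circ\tau$ in place of $\tau$.
Read $X\succeq0$ as saying that $X$ is a sum of Hermitian squares modulo Eq.~\eqref{eq:relations}, with a certificate of uniformly bounded degree.
Since $m\to\infty$, the functional $\Lambda$ respects any given certificate from some point on.

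Let $\cA$ consist of the sequences with $X^\dag X\preceq C\one$ and $XX^\dag\preceq C\one$ for some constant $C$.
This is a $*$-algebra. It is closed under $T$, because
\[
 T(X^\dag X)-(TX)^\dag TX=\Ex_u(\alpha_uX-TX)^\dag(\alpha_uX-TX)\,.
\]
The matrix $P^{1/2}=\sqrt M\,\Pi$ is a polynomial.
Take $G=P_t$ and $\kappa_0=M/V_t$.
Eq.~\eqref{eq:relations} gives $G^2=\kappa_0G$ and $GP_{t+1}=0$.
In particular, $0\preceq G\preceq\kappa\one$ with $\kappa=1/\varepsilon$.

The trace norm was used only to replace $T^{t+j}P$ by $G_j$, and $TG$ by $P_{t+1}$.
Each of these differences is a linear combination of the $\alpha_e(P)$ whose coefficients have absolute sum $o(1)$.
If $Z^\dag Z\preceq C\one$, then the Cauchy-Schwarz inequality gives $|\Lambda\tau(\alpha_e(P)Z)|\leq\sqrt C$.
So both replacements remain valid, and Eqs.~\eqref{eq:Gj}--\eqref{eq:limit} hold.

The remaining steps are of three kinds.
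Arguments in the limit Hilbert spaces and the Cauchy-Schwarz inequality are unchanged.
The trace of a product of two sums of Hermitian squares is a sum of squares.
Lastly, we used polynomials that are non-negative on $[0,\kappa]$, evaluated at some $G_j$.
Such a polynomial has the form $s_0+xs_1+(\kappa-x)s_2$ with sums of squares $s_i$, so its value at $G_j$ is $\succeq0$ in the new sense.
We thus reach the same contradiction.
\end{proof}

\section{Comparison with linear programming}\label{sec:LP}

\subsection{A feasible weight enumerator}

\begin{proposition}\label{prop:LP}
Fix $q\geq2$, $t\geq1$, and $0<c<q^{-2}$.
For all sufficiently large even $n$, the program~\eqref{eq:LP} with $\delta=2t+2$ and $K=\lfloor c\,q^n/V_t\rfloor$ has a solution with $A_1=\dots=A_{2t+1}=0$.
\end{proposition}

\begin{proof}
Here $M=(1+o(1))V_t/c$.
We construct a probability distribution $\pi$ on $\{0,\dots,n\}$ with $\pi_0=1/M$, and set $A_i=M\pi_i$.
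Then $B_j=\sum_i\pi_iK_j(i)$.

\smallskip\noindent
\emph{Krawtchouk polynomials.}
The polynomials $k_j=K_j/\sqrt{V_j}$ are orthonormal for the binomial distribution $V_i/Q^n$.
For real $x$, let $i(x)$ be an even integer nearest to $n(1-1/Q)-x\sqrt{n(Q-1)}/Q$.
For fixed $x$ and $j$, the three-term recurrence gives the standard limit
\[
 k_j(i(x))\to h_j(x):=\He_j(x)/\sqrt{j!}\,,
\]
where $\He_j$ is the monic Hermite polynomial of the standard Gaussian.
The binomial probability of $i(x)$ has order $n^{-1/2}$.
By orthonormality,
\begin{equation}\label{eq:kbound}
 |k_j(i(x))|=O(n^{1/4})\quad\text{uniformly in }0\leq j\leq n\,.
\end{equation}

\smallskip\noindent
\emph{The two ends.}
Put $\pi_0=1/M$ and $\pi_n=(Q-1)^{2t+1}/M$.
Their contribution to $\sum_i\pi_ik_j(i)$ is
\begin{equation}\label{eq:ends}
 \frac{\sqrt{V_j}}M\Big(1+(-1)^j(Q-1)^{2t+1-j}\Big)\,.
\end{equation}
This tends to zero for $j<2t$, tends to $cQ\,t!/\sqrt{(2t)!}$ for $j=2t$, and is exactly zero for $j=2t+1$.

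\smallskip\noindent
\emph{The bulk.}
Let $\gamma_r$ be the $r$-point Gauss-Hermite rule.
It is a symmetric probability measure on the zeros of $\He_r$, and it integrates polynomials of degree below $2r$ as the Gaussian does.
Applying $\gamma_t$ to $\He_{2t}-\He_t^2$ shows that $\int\He_{2t}\,d\gamma_t=-t!$.
Since $cQ<1$, the mixture $\nu=cQ\,\gamma_t+(1-cQ)\,\gamma_{2t+2}$ is a probability measure.
For $1\leq j\leq2t+1$, its moment $\int h_j\,d\nu$ is the negative of the limit of Eq.~\eqref{eq:ends}.

Place the mass of each atom $x$ of $\nu$ at $i(x)$. Together with the two ends, this gives
\[
 \Big(\sum_i\pi_ik_j(i)\Big)_{j=0}^{2t+1}=(1,0,\dots,0)+o(1)\,.
\]
The matrix of values of $h_0,\dots,h_{2t+1}$ at the $2t+2$ nodes of $\gamma_{2t+2}$ is invertible.
Changing the masses at these nodes by $o(1)$ therefore removes the error term, and the masses stay positive.
Now $B_0=A_0=1$, and $B_j=A_j=0$ for $1\leq j\leq2t+1$.
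Apart from $i=0$, the distribution $\pi$ is supported on even $i\geq n/2$.

\smallskip\noindent
\emph{The inequalities.}
For large $n$ and all $2t+2\leq j\leq n$ we have $V_j\geq V_{2t+2}$, which has order $n^{2t+2}$.
As $M=O(n^t)$, Eqs.~\eqref{eq:kbound} and~\eqref{eq:ends} give
\[
 B_j\geq\frac{V_j}M\big(1-(Q-1)^{-2}\big)-O\big(n^{1/4}\sqrt{V_j}\big)\geq\frac{V_j}{2M}\,.
\]
If $A_j\neq0$, then $V_j\geq3^{n/2}$ and $A_j\leq M$. So $B_j\geq A_j$ for all $j$.

For $q=2$ the shadow polynomial equals $M\sum_jB_jx^{n-j}y^j$, because only even weights occur.
For $q\geq3$, each coefficient of the $i$-th summand is in absolute value at most $A_i(q-1)^{-i}$ times that of the summand $i=0$.
The shadow inequalities then follow from $\sum_{i>0}A_i(q-1)^{-i}\leq M2^{-n/2}<1$.
\end{proof}

\subsection{The shadow inequalities follow from the SDP}
The main SDP of Ref.~\cite{ANH} has as its variable a real matrix $\Gamma\succeq0$, indexed by the $n$-qubit Pauli strings.
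Write $[a,b]\in\Z_2$ for the symplectic form. Its constraints include
\begin{equation}\label{eq:Gamma}
 \Gamma_{ab}=0\ \text{ if }[a,b]=1\,,\qquad\Gamma_{ab}=\Gamma_{a,a+b}\,,\qquad\sum_b\Gamma_{ab}=\frac{2^n}K\Gamma_{aa}\,.
\end{equation}
Ref.~\cite{AH} reports that adding the shadow inequalities made no numerical difference. The reason is the following.

\begin{proposition}\label{prop:shadow}
Let $q=2$. If $\Gamma\succeq0$ satisfies Eq.~\eqref{eq:Gamma}, then $A_i=\sum_{\wt(a)=i}\Gamma_{aa}$ satisfies the shadow inequalities.
\end{proposition}

\begin{proof}
Fix $v$, and let $s_a=(-1)^{\wt(a)+[a,v]}$.
The parity of the weight is additive on commuting Pauli strings.
Hence $s_as_b=s_{a+b}$ whenever $\Gamma_{ab}\neq0$, and
\[
 0\leq\sum_{a,b}s_as_b\Gamma_{ab}=\sum_cs_c\sum_a\Gamma_{a,a+c}=\sum_cs_c\sum_a\Gamma_{ac}=\frac{2^n}K\sum_cs_c\Gamma_{cc}\,.
\]
Summing over all $v$ of weight $j$ gives $\sum_i(-1)^iK_j(i)A_i\geq0$.
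\end{proof}

\section{Discussion}

At large even distance, long quantum codes need unboundedly more redundant qudits than the LP predicts.
For pure codes, semidefinite relaxations of bounded degree detect any fixed part of this excess.

The result has clear limits.
It does not improve the exponent of $n$ in the Hamming bound, nor any bound on the rate at linear distance.
Because of the compactness argument, it gives no value for $t_0$.
Evenness of the distance enters through $\tau(G\cdot TG)\to0$.
Classical binary codes are excluded because their single errors form no triangles.

Some questions remain open:
\begin{itemize}
\item Does the packing density at distance $2t+2$ tend to zero with $n$ for each fixed $t\geq 1$?
For fixed $t$, the term $1/(w+1)$ in Eq.~\eqref{eq:D} survives, and our proof of Lemma~\ref{lem:cont} breaks down.
\item How fast does the packing density decay with $t$?
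\item Is there an unbounded gap to the LP bound at odd distances?
\item Does Corollary~\ref{cor:sdp} extend to impure codes? The truncation in Proposition~\ref{prop:G} is not a polynomial operation.
\end{itemize}

\subsection{Related work}
Moment matrices of a code state, and their use beyond the LP, come from Ref.~\cite{ANH}.
That work follows the classical three-point bounds of Schrijver~\cite{Sch} and of Gijswijt, Schrijver, and Tanaka~\cite{GST}.
Three-copy invariants were also used in Ref.~\cite{AME} to exclude absolutely maximally entangled states at equality in Scott's bounds.

Within the LP, Zhang and Chen proved the Hamming bound for impure qubit codes~\cite{ZC1}.
For refinements of the Hamming bound see Refs.~\cite{YLO,GZ}, and for bounds at linear distance see Refs.~\cite{AL,ZC2}.
By Proposition~\ref{prop:LP}, no argument within the program~\eqref{eq:LP} can give Result~\ref{res:A}.

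For non-binary \emph{linear} codes of distance four, the cap set theorem~\cite{EG} improves the Hamming bound by a power of $n$.
Yekhanin showed that nonlinear codes of this distance do attain the Hamming exponent~\cite{Yek}.
So bounds for linear codes need not carry over to general codes.

That sparse triangles force many further ones is the theme of the theorem of Ruzsa and Szemer\'edi~\cite{RS}, and ultraproducts are a known route to such statements~\cite{ES}.
Eq.~\eqref{eq:D} is the familiar commutation relation of up and down operators, as in Ref.~\cite{Stanley}.
Lemma~\ref{lem:hyper} is a form of the quantum hypercontractive inequality of Montanaro and Osborne~\cite{MO}.

\end{document}
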